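# Equilibrium Uniqueness Beyond a Common BPR Exponent in Mixed-Autonomy Traffic Networks with Altruistic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast of how autonomous vehicles will affect congestion is definite only if the traffic equilibrium is unique. We study uniqueness in a routing game with one origin-destination pair and strictly increasing marginal costs, where human drivers minimize their own travel times and autonomous agents minimize the social cost. Yi and Wei proved that the aggregated link flow is unique when all links have BPR travel times with the same exponent. We measure the departure from this case by a spread $\kappa\ge1$, and bound the distance between any two equilibria with the optimal constant $(\kappa-1)/2$. On a network with cycle rank $\mu$ after series-parallel reduction, we prove uniqueness whenever $\kappa\le1+5^{-\mu}$, and show that the worst-case threshold is $1+2^{-\Theta(\mu)}$. For $\mu=3$ the threshold is exactly $2$. We then consider families of travel times closed under rescaling and adding nonnegative constants, with both agent types present. Such a family guarantees uniqueness on all networks if and only if it consists of BPR functions with one exponent. If its spread exceeds $2$, it guarantees uniqueness on an acyclic network if and only if the network has no $K_4$ minor. Finally, we give a six-link example with two different equilibrium social costs.

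## I. Introduction

Autonomous vehicles will share roads with human drivers for many years. Because their routes can be programmed, they can be made to account for the delay they impose on others. Evaluating such a policy means comparing equilibria before and after it is introduced, and the comparison is ambiguous if the equilibrium social cost can take several values.

With human drivers alone, strictly increasing travel times give unique equilibrium link flows. Models that combine several routing objectives go back to Harker [2] and to the route guidance literature [3], [4]. In particular, van Vuren *et al.* [3] report uniqueness for a mixture of selfish and system-optimal drivers under a polynomial flow-delay function. More recent work bounds the harm of partial altruism [5] and identifies networks on which it is beneficial [6]. Uniqueness has also been studied for fleets that minimize their own total delay [7], [8], which is a different objective from altruism.

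Another line of work allows each class of agents to have arbitrary increasing costs and asks which topologies guarantee uniqueness [9]–[11]. For two atomic players, Bhaskar *et al.* [12] show that the answer is the generalized series-parallel graphs. Meunier and Pradeau [11] give a four-node example with two nonatomic classes and multiple equilibria. Their example chooses the costs of the two classes independently. That freedom is absent under altruism, where one travel time function determines both costs.

The closest work is that of Yi and Wei [1]. Their Theorem 2 states that the aggregated link flow, and hence the social cost, is unique when every link has a Bureau of Public Roads (BPR) travel time $k_af_a^n+b_a$, with $k_a>0$, $b_a\ge0$ and a common exponent $n\ge1$. It gives no conclusion once a single link has a different exponent.

We therefore ask: *how far can travel times depart from a common exponent before uniqueness is lost, and what remains true afterwards?* We work with one origin-destination (O/D) pair and strictly increasing marginal costs. Our answers use a *spread* $\kappa$, which equals $(n_{\max}+1)/(n_{\min}+1)$ for BPR functions with link-dependent exponents. The theorem of [1] is the case $\kappa=1$.

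The paper makes four contributions.

- For every network and every finite spread, we bound the distance between any two equilibria. The constant $(\kappa-1)/2$ in the bound is optimal.
- We prove uniqueness for $\kappa\le1+5^{-\mu}$, where $\mu$ is the reduced cycle rank, and show that exponential decay in $\mu$ is unavoidable. For $\mu=3$, which includes the modified Braess network of [1], the exact threshold is $\kappa=2$.
- Among families closed under rescaling and adding nonnegative constants, we show that only common-exponent BPR families guarantee uniqueness on all networks.
- For any such family with spread above $2$, we construct equilibria with different social costs on every acyclic network with a $K_4$ minor.

The last two results hold at every autonomous fraction strictly between $0$ and $1$. Uniqueness in the absence of a $K_4$ minor is the nonatomic counterpart of the result of [12]. We include it because it follows from our argument and completes the characterization.

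Section II collects graph-theoretic facts, and Section III describes the model. Section IV gives the positive results, and Section V shows their limits. Section VI contains a numerical example, Section VII treats centralized routing, and Section VIII concludes. Longer proofs appear in the appendices.

We write $x\cdot y$ for the dot product and $K_4$ for the complete graph on four nodes. Degrees, minors and cycle ranks refer to the underlying undirected multigraph.

## II. Preliminaries: Circulations and Graph Reductions

Consider a connected directed multigraph with $N$ nodes and $L$ links. A *circulation* is a real link vector that satisfies flow conservation at every node. A *tension* assigns to each link the difference of a node potential between its head and its tail. Circulations and tensions are orthogonal. The circulations form a space of dimension $L-N+1$, the *cycle rank*. The fundamental cycles of a spanning tree form a basis of this space whose matrix is totally unimodular [13, Ch. 19].

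The next standard fact follows from the description of edge-maximal graphs without a $K_4$ minor as triangles pasted along edges [14, Sec. 7.3].

**Proposition 1.** *A simple graph with at least two nodes and no $K_4$ minor has at least two nodes of degree at most two.*

**Definition 1 (Reduced Cycle Rank).** A *reduction* deletes a loop, deletes a node of degree one, merges two parallel links, or replaces a node of degree two and its two links by one link. The *reduced cycle rank* $\mu$ is the smallest cycle rank of a graph obtained by applying reductions until none is possible.

Reductions neither create nor destroy a $K_4$ minor. They end at a single node or at a simple graph of minimum degree at least three. Hence $\mu=0$ if and only if there is no $K_4$ minor. Otherwise $\mu\ge3$, with equality exactly when the graph reduces to $K_4$.

## III. Model

We use the model of [1]. A directed network $\mathcal G=(\mathcal N,\mathcal L)$ carries unit demand from an origin $o$ to a destination $d$. Every link lies on an $o$–$d$ path, and all such paths are open to all agents. A fraction $\alpha$ of the demand is autonomous (type $A$), and the rest is human (type $H$). Type $i$ has path flow $x^i$ and link flow $f^i$. The aggregated link flow is $f=f^H+f^A$.

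Link $a$ has travel time $t_a(f_a)$, and the social cost is $S(f)=\sum_af_at_a(f_a)$. The two types perceive the link costs

$$c_a^H(y)=t_a(y),\qquad c_a^A(y)=t_a(y)+y\,t_a'(y).$$

Let $C_p^i(f)=\sum_{a\in p}c_a^i(f_a)$. A feasible flow pattern is an *equilibrium* if each type $i$ uses only paths that minimize $C_p^i(f)$ [1, Theorem 1]. Equivalently,

$$c^i(f)\cdot(\hat f^i-f^i)\ge0\quad\text{for all feasible }\hat f^i\text{ and }i\in\{H,A\}.\tag{1}$$

An equilibrium exists [1, Corollary 1]. The following assumption holds throughout.

**Assumption 1.** Each $t_a:[0,\infty)\to[0,\infty)$ is continuously differentiable, and $c_a^A$ is strictly increasing.

This covers every continuously differentiable, strictly increasing, convex travel time. It makes $S$ convex. Since $t_a(y)$ is the average of $c_a^A$ over $[0,y]$, it also gives $t_a'(y)>0$ for $y>0$.

**Definition 2 (Spread).** For a travel time $t$ with marginal cost $c^A$, define the *ratio*

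$$r_t(y,z)=\frac{c^A(z)-c^A(y)}{t(z)-t(y)},\qquad 0\le y<z.$$

For a set of travel times, let $r_-$ and $r_+$ be the infimum and supremum of the ratios over its members and over $0\le y<z\le1$. Its *spread* is $\kappa=r_+/r_-\in[1,\infty]$. The spread of an instance is that of $\{t_a:a\in\mathcal L\}$.

The function $ky^n+b$ has constant ratio $n+1$. Consequently, nonconstant polynomials with nonnegative coefficients whose nonconstant terms have degrees in $[n_1,n_2]$ have spread at most $(n_2+1)/(n_1+1)$.

## IV. Equilibrium Proximity and Uniqueness

We begin with a bound that does not depend on the network.

**Theorem 1 (Distance Between Equilibria).** *In an instance with finite spread $\kappa$, the aggregated link flows $f$ and $\hat f$ of any two equilibria satisfy*

$$\sum_a|t_a(\hat f_a)-t_a(f_a)|\,|\hat f_a-f_a|\;\le\;\frac{\kappa-1}{2}\sum_a|t_a(\hat f_a)-t_a(f_a)|\,\min\{f_a,\hat f_a\}.\tag{2}$$

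*Proof.* Let $u=\hat f^H-f^H$, $v=\hat f^A-f^A$ and $\gamma_a=t_a(\hat f_a)-t_a(f_a)$. By Definition 2,

$$c_a^A(\hat f_a)-c_a^A(f_a)=r_-\rho_a\gamma_a\quad\text{for some }\rho_a\in[1,\kappa].\tag{3}$$

As in [1], we add the inequalities (1) of the two equilibria, one type at a time. This gives $\sum_a\gamma_au_a\le0$ and $\sum_a\rho_a\gamma_av_a\le0$. With $\tau=(1+\kappa)/2$, it follows that

$$\sum_a\gamma_a(\tau u_a+\rho_av_a)\le0.\tag{4}$$

Suppose $\hat f_a>f_a$, so that $\gamma_a>0$. Since the flows of both types are nonnegative,

$$\begin{aligned}\tau u_a+\rho_av_a&\ge\min\{\tau,\rho_a\}\hat f_a-\max\{\tau,\rho_a\}f_a\\&=\min\{\tau,\rho_a\}(\hat f_a-f_a)-|\tau-\rho_a|f_a\\&\ge(\hat f_a-f_a)-\tfrac{\kappa-1}{2}f_a.\end{aligned}$$

The case $\hat f_a<f_a$ is symmetric, and the remaining links have $\gamma_a=0$. Substituting into (4) gives (2). ∎

Thus the relative discrepancy between two equilibria, weighted by the changes in travel time, is at most $(\kappa-1)/2$. At $\kappa=1$ the right side vanishes, and we recover [1, Theorem 2].

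**Remark 1.** The proof uses only (1), so Theorem 1 also holds with several O/D pairs.

**Proposition 2.** *Let $1\le n_1<n_2$ and $\kappa=(n_2+1)/(n_1+1)$. If $(\kappa-1)/2$ is replaced by any smaller constant, then (2) fails for some acyclic network, some $\alpha\in(0,1)$, and some BPR travel times with exponents $n_1$ and $n_2$.*

The proof is in Appendix V. We next show that, on any fixed network, exact uniqueness persists beyond $\kappa=1$.

**Theorem 2 (Uniqueness Beyond a Common Exponent).** *Consider an instance with reduced cycle rank $\mu$ and spread $\kappa$. The equilibrium aggregated link flow and social cost are unique in each of the following cases:*

1. *$\mu=0$;*
2. *$\mu=3$ and $\kappa\le2$;*
3. *$\kappa\le1+5^{-\mu}$.*

*Proof.* Two equilibria with different aggregated flows yield two circulations and two tensions that obey certain inequalities on every link. These inequalities survive all reductions, and in each case they cannot hold on the reduced graph. Appendix I gives the full argument. ∎

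Theorem 2 allows directed cycles. Case 2 covers all nonconstant polynomials of degree at most three with nonnegative coefficients. It also covers BPR functions whose exponents vary freely between $2$ and $5$.

## V. Impact of Topology and Travel Times on Uniqueness

We now show where uniqueness fails. Our constructions need only the freedom to choose each link's time scale, capacity and constant delay.

**Definition 3 (Scalable Family).** A nonempty set $\mathcal T$ of functions satisfying Assumption 1 is *scalable* if, for every $\varphi\in\mathcal T$, $k,m>0$ and $b\ge0$, it contains $y\mapsto k\varphi(y/m)+b$.

### A. Network Topology

**Theorem 3.** *Let $\mathcal T$ be a scalable family with spread greater than $2$, and let $\alpha\in(0,1)$. Every acyclic network with a $K_4$ minor admits travel times in $\mathcal T$ under which two equilibria have different social costs.*

*Proof.* We construct the equilibria on the modified Braess network. We then show that its path structure occurs in every acyclic network with a $K_4$ minor. See Appendix III. ∎

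Together with case 1 of Theorem 2, this shows that such a family guarantees uniqueness on an acyclic network exactly when the network has no $K_4$ minor. One example is the family of linear and quartic BPR functions, whose spread is $5/2$.

### B. Travel Time Families

On larger networks, an arbitrarily small departure from a common exponent suffices.

**Theorem 4.** *For every integer $\ell\ge1$ there is an acyclic network $\mathcal G_\ell$ of cycle rank $8\ell+9$ with the following property. For every scalable family $\mathcal T$ with spread greater than $1+2^{-\ell}$ and every $\alpha\in(0,1)$, some travel times in $\mathcal T$ give two equilibria with different social costs.*

The construction is in Appendix IV. It yields a converse to [1, Theorem 2].

**Corollary 1.** *For a scalable family $\mathcal T$ and $\alpha\in(0,1)$, the following are equivalent:*

1. *The equilibrium aggregated link flow is unique on every network with travel times in $\mathcal T$.*
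2. *The equilibrium social cost is unique on every acyclic network with travel times in $\mathcal T$.*
3. *There is one $n\ge1$ such that every member of $\mathcal T$ has the form $ky^n+b$.*

*Proof.* Statement 3 implies 1 by Theorem 1, and 1 implies 2. If 2 holds, Theorem 4 shows that $\mathcal T$ has spread one. By scalability, all ratios on $[0,\infty)$ then equal a single number $r$. The identity $r_t(0,y)=r$ reads $yt'(y)=(r-1)(t(y)-t(0))$. Hence $t(y)=t(0)+ky^{r-1}$ with $k>0$. Differentiability at zero forces $r-1\ge1$. ∎

### C. The Threshold

For $m\ge3$, let $\kappa_m$ be the supremum of the numbers $K$ such that every instance with $\mu\le m$ and spread at most $K$ has a unique equilibrium aggregated link flow.

**Corollary 2.** *We have $\kappa_3=2$, and for every $m\ge3$,*

$$1+5^{-m}\le\kappa_m\le1+4\cdot2^{-m/8}.$$

*Proof.* Theorem 2 gives the lower bounds. BPR families with two exponents realize every finite spread above one, so Theorem 3 on the modified Braess network gives $\kappa_m\le2$. This settles $m\le16$. For $m\ge17$, apply Theorem 4 with $\ell=\lfloor(m-9)/8\rfloor\ge m/8-2$. ∎

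## VI. Numerical Example

The *modified Braess network* has nodes $o,A,B,d$ and the six directed links of Table I. Its underlying graph is $K_4$, and its paths are

$$p_1=\{1,2\},\qquad p_2=\{3,4\},\qquad p_3=\{1,5,4\},\qquad p_4=\{6\}.$$

We take $\alpha=0.03$ and measure flow in percent, $y=100f_a$.

**Table I. Links and travel times.**

| Link | 1: $oA$ | 2: $Ad$ | 3: $oB$ | 4: $Bd$ | 5: $AB$ | 6: $od$ |
|---|---|---|---|---|---|---|
| Travel time | $240y+50$ | $y^4+877$ | $y+3350$ | $180y+40$ | $y+10$ | $31y+73$ |

Table II lists two flow patterns and their exact costs. In both, each type uses only its cheapest paths.

**Table II. Two equilibria, with vectors indexed by $p_1,\dots,p_4$.**

| | First | Second |
|---|---|---|
| $100x^H$ | $(0,0,5,92)$ | $(4,0,3,90)$ |
| $100x^A$ | $(3,0,0,0)$ | $(0,3,0,0)$ |
| $C^H$ | $(2928,4290,2925,2925)$ | $(2863,4473,2863,2863)$ |
| $C^A$ | $(5172,5190,5750,5777)$ | $(5567,5556,5626,5653)$ |
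| $S$ | $2925.09$ | $2911.30$ |

The social costs differ, and autonomous agents travel over 50% longer in the second equilibrium than in the first. If link 2 were cubic, Theorem 2 would give a unique aggregated flow for all positive coefficients and every $\alpha$.

## VII. Discussion on Centralized Autonomous Routing

Suppose a planner routes all autonomous agents to minimize $S$, taking the human flow as given. Under Assumption 1 the planner's problem is convex, and its optimality condition is (1) with $i=A$. The centralized and decentralized games therefore have the same equilibria, as observed for convex travel times in [1, Theorem 5]. All our results carry over. In particular, central control of the fleet does not remove multiplicity in the simultaneous game.

## VIII. Conclusion

We extended the uniqueness theorem of Yi and Wei to a sharp bound on the distance between equilibria, and to exact uniqueness over a range of spreads that depends on the network. Among scalable families, a common BPR exponent is necessary for uniqueness on all networks. The worst-case threshold is $2$ at reduced cycle rank three and $1+2^{-\Theta(\mu)}$ in general. The exact rate of decay remains open, as does the extension of Theorem 3 to networks with directed cycles.

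## References

[1] L. Yi and E. Wei, "Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents," arXiv:2605.23782, 2026.

[2] P. T. Harker, "Multiple equilibrium behaviors on networks," *Transportation Science*, vol. 22, 1988.

[3] T. van Vuren, D. Van Vliet, and M. J. Smith, "Combined equilibrium in a network with partial route guidance," in *Traffic Control Methods*, 1990.

[4] L. D. Bennett, "The existence of equivalent mathematical programs for certain mixed equilibrium traffic assignment problems," *European J. Oper. Res.*, vol. 71, 1993.

[5] P. N. Brown, "Partial altruism is worse than complete selfishness in nonatomic congestion games," arXiv:2007.05591, 2020.

[6] C. Hill and P. N. Brown, "Altruism improves congestion in series-parallel nonatomic congestion games," arXiv:2404.07302, 2024.

[7] T. Toso, F. Parise, P. Frasca, and A. Y. Kibangou, "On the impact of coordinated fleets size on traffic efficiency," arXiv:2408.15742, 2024.

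[8] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[9] H. Konishi, "Uniqueness of user equilibrium in transportation networks with heterogeneous commuters," *Transportation Science*, vol. 38, 2004.

[10] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Math. Oper. Res.*, vol. 30, 2005.

[11] F. Meunier and T. Pradeau, "The uniqueness property for networks with several origin-destination pairs," arXiv:1206.5120, 2012.

[12] U. Bhaskar, L. Fleischer, D. Hoy, and C.-C. Huang, "On the uniqueness of equilibrium in atomic splittable routing games," *Math. Oper. Res.*, vol. 40, 2015.

[13] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] R. Diestel, *Graph Theory*, 5th ed. Springer, 2017.

[15] J. von Neumann, "A model of general economic equilibrium," *Review of Economic Studies*, vol. 13, 1945.

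## Appendix I: Proof of Theorem 2

Following [12], we compare equilibria through the circulations formed by their differences. We also track the relative sizes of the cost changes.

### A. Witnesses

Fix a finite $\kappa\ge1$. Call a real quadruple $(u,v,g,h)$ *admissible* if it or its negative satisfies one of the following:

- (A1) $u,v\ge0$, with $g>0$ if $u>0$, and $h>0$ if $v>0$.
- (A2) $u>-v>0$, $g>0$ and $h\le\kappa g$.
- (A3) $v>-u>0$, $h>0$ and $g\le h$.
- (A4) $u=-v>0$ and $g\ge0\ge h$.

Call it *active* if $(u,v)\ne(0,0)$ and $(g,h)\ne(0,0)$. A *witness* on a graph consists of circulations $u,v$ and tensions $g,h$ such that every link is admissible and some link is active. Reversing a link negates its quadruple, so the existence of a witness does not depend on link directions.

**Lemma 1.** *Two equilibria with different aggregated link flows yield a witness.*

*Proof.* Define $u,v,\gamma,\rho$ as in the proof of Theorem 1. If the spread is infinite, first replace $r_-$ and $r_+$ by the smallest and largest of the finitely many ratios that occur between the two equilibria. The vectors $u$ and $v$ are circulations.

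Let $\pi^i$ and $\hat\pi^i$ be the shortest distances from $o$ under $c^i(f)$ and $c^i(\hat f)$. The increase of a distance along a link is at most the link's cost, with equality if type $i$ uses the link. Let $g$ and $h$ be the tensions of $\hat\pi^H-\pi^H$ and $(\hat\pi^A-\pi^A)/r_-$. By (3),

$$u_a(g_a-\gamma_a)\ge0,\qquad v_a(h_a-\rho_a\gamma_a)\ge0.$$

Since $\gamma_a$ has the sign of $u_a+v_a$ and $1\le\rho_a\le\kappa$, every link is admissible. Any link with $u_a+v_a\ne0$ is active. ∎

**Lemma 2.** *If a graph has a witness, so does any graph obtained from it by a reduction.*

*Proof.* A loop has $g=h=0$, and the link at a node of degree one has $u=v=0$. Neither is active, so either can be deleted.

Two consistently directed links in series have the same $(u,v)$, and we add their pairs $(g,h)$. If $(u,v)=(0,0)$, there is nothing to check. Otherwise (A1)–(A4) show that the admissible pairs $(g,h)$ are closed under addition, and that a sum is nonzero whenever a summand is.

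Two consistently directed parallel links have the same $(g,h)$, and we add their pairs $(u,v)$. The pair $(0,0)$ is always admissible. Up to an overall sign, the nonzero admissible pairs are as follows.

| $(g,h)$ | Condition on $(u,v)\ne(0,0)$ |
|---|---|
| $0<g\le h\le\kappa g$ | $u+v>0$ |
| $0<h<g$ | $u+v>0$ and $u\ge0$ |
| $0<\kappa g<h$ | $u+v>0$ and $v\ge0$ |
| $g>0=h$ | $v\le0\le u+v$ |
| $g=0<h$ | $u\le0\le u+v$ |
| $g>0>h$ | $u\ge0\ge v$ |
| $g=h=0$ | $u+v=0$ |

In each row, sums of admissible pairs are admissible. In every row except the last, a sum is nonzero whenever a summand is. Thus both operations preserve admissibility and the presence of an active link. ∎

A single node has no witness, which proves case 1.

### B. Case 2

Suppose $K_4$ has a witness with $\kappa\le2$. No link has $u=v=0$, since deleting it would leave a witness on a graph with $\mu=0$.

Draw $K_4$ in the plane. Any two faces $i,j$ share one link. We use the subscript $ij$ for this link, directed so that face $i$ is on its left. There are face values $U_i,V_i$ with $u_{ij}=U_i-U_j$ and $v_{ij}=V_i-V_j$, and the four points $(U_i,V_i)$ are distinct. Since $g$ and $h$ are tensions,

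$$\sum_{j\ne i}g_{ij}=\sum_{j\ne i}h_{ij}=0\quad\text{for every face }i.\tag{5}$$

Put $W_i=U_i+V_i$, and label the faces so that $W_1\ge W_2\ge W_3\ge W_4$. If $W_1=W_4$, every link satisfies (A4) up to sign. Then $g\cdot u+h\cdot v>0$, contrary to orthogonality. Hence $W_1>W_4$.

For $i<j$, admissibility has the following consequences:

- If $u_{ij}>0$, then $g_{ij}\ge0$. If $v_{ij}>0$, then $h_{ij}\ge0$. Both are strict when $W_i>W_j$.
- If $u_{ij}>0>v_{ij}$, then $h_{ij}\le\kappa g_{ij}$.
- If $v_{ij}>0>u_{ij}$, then $g_{ij}\le h_{ij}$.

Call $X$ a *top set* of $U$ if $U_i>U_j$ for all $i\in X$ and $j\notin X$. None of $\{1\}$, $\{1,2\}$, $\{1,2,3\}$ is a top set of $U$. Otherwise $\sum_{i\in X,j\notin X}g_{ij}\ge g_{14}>0$, contradicting (5). The same holds for $V$.

The map $(u,v,g,h)\mapsto(v,u,h,\kappa g)$ preserves witnesses, so we may assume $V_1>V_4$. The top sets $\{i:V_i\ge V_1\}$ and $\{i:V_i>V_4\}$ of $V$ contain $1$ but not $4$. Both must therefore equal $\{1,3\}$, so

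$$V_3\ge V_1>V_4\ge V_2.$$

The order of the $W_i$ and the distinctness of the points now give $U_1>U_3$, $U_2>U_3$ and $U_2>U_4$. Since $\{1,2\}$ is not a top set of $U$,

$$U_2>U_4\ge U_1>U_3.$$

Hence $g_{13},g_{23},g_{24}\ge0$ and $h_{14}>0$. By (5),

$$g_{12}=g_{23}+g_{24},\qquad g_{34}=g_{13}+g_{23},\qquad h_{23}=h_{12}+h_{34}+h_{14}.$$

Therefore

$$2g_{23}\le g_{12}+g_{34}\le h_{12}+h_{34}<h_{23}\le\kappa g_{23},$$

which is impossible for $\kappa\le2$.

### C. Case 3

Suppose the reduced graph, of cycle rank $\mu\ge3$, has a witness. Let $C$ be its totally unimodular fundamental cycle matrix, which has $\mu$ independent columns. Then $(u,v,u+v)=Z\xi$ for some $\xi\in\mathbb R^{2\mu}$, where

$$Z=\begin{bmatrix}C&0\\0&C\\C&C\end{bmatrix}.$$

Laplace expansion along the first $\mu$ columns shows that any $2\mu$ rows of $Z$ have determinant at most $\binom{2\mu}{\mu}$ in absolute value.

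Consider the polyhedron of all $\bar\xi$ such that each entry of $Z\bar\xi$ is at least $1$, equal to $0$, or at most $-1$, according to the sign of the same entry of $Z\xi$. It contains a multiple of $\xi$, and $Z$ has full column rank, so it has a vertex. At this vertex, $2\mu$ independent rows take values in $\{0,\pm1\}$. By Cramer's rule, every row of $Z$ is a combination of these rows with coefficients at most $\binom{2\mu}{\mu}$ in absolute value.

We thus obtain circulations $\bar u,\bar v$ such that $\bar u,\bar v,\bar u+\bar v$ have the same signs as $u,v,u+v$. Their nonzero entries have absolute values in $[1,M]$, where

$$M=2\mu\binom{2\mu}{\mu}\le2\cdot5^\mu.$$

The last inequality holds at $\mu=2$, and $M$ grows by the factor $4+2/\mu\le5$ when $\mu\ge2$ increases by one.

Let $\sigma=\sqrt\kappa$. Then $\sigma\le1+5^{-\mu}/2\le1+1/M$. Consider the quantity $\sigma g_a\bar u_a+h_a\bar v_a$, which is unchanged by reversing $a$.

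- Under (A1) or (A4), it is nonnegative, and it is positive if $a$ is active.
- Under (A2), we have $M\ge\bar u_a\ge|\bar v_a|+1$, so $\bar u_a>\sigma|\bar v_a|$. The quantity is at least $\sigma g_a(\bar u_a-\sigma|\bar v_a|)>0$.
- Under (A3), it is likewise at least $h_a(\bar v_a-\sigma|\bar u_a|)>0$.

Summing gives $\sigma g\cdot\bar u+h\cdot\bar v>0$, contrary to orthogonality. ∎

## Appendix II: Choosing Travel Times from a Scalable Family

The remaining proofs use three tools.

*Negative constants.* Number the nodes of an acyclic network in topological order, and add $N(j-i)$ to the travel time of each link from node $i$ to node $j$. This adds the same constant to every path cost of both types, so it preserves equilibria and differences of social costs. We may therefore use functions $t+b$ with $t\in\mathcal T$ and any real $b$. A large $N$ at the end returns all of them to $\mathcal T$.

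*Fitting.* Fix $\varphi\in\mathcal T$, an agent type, and two distinct flow values. By choosing $k>0$ and $b\in\mathbb R$, we can give that type's cost under $k\varphi+b$ any two prescribed values at these flows, provided the larger flow receives the strictly larger value. The parameters $k,b$ depend continuously on the prescribed values.

**Lemma 3 (Prescribed Ratios).** *Suppose a scalable family $\mathcal T$ has spread greater than $K\ge1$. There are $r_1,r_2>0$ with $r_2/r_1>K$ and the following property. For $r\in\{r_1,r_2\}$, $\gamma>0$, and $0<y<z$ with $z/y$ close enough to one, some $t\in\mathcal T$ satisfies*

$$t(z)-t(y)=\gamma,\qquad r_t(y,z)=r.$$

*Moreover, $t'(y)$ and $t'(z)$ both equal $(1+o(1))\gamma/(z-y)$ as $z/y\to1$.*

*Proof.* For $\varphi\in\mathcal T$, the ratios $r_\varphi(y,z)$ with $0<y<z$ form an interval. Let $r$ be its only point or an interior point. Such values approximate every ratio of $\mathcal T$, so it suffices to prove the property for them.

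We claim that, for each $\lambda>1$ near one, $r_\varphi(s,\lambda s)=r$ for some $s$ in a fixed compact subinterval of $(0,\infty)$. This is clear if the ratio is constant. Otherwise choose $0<y_0<z_0$ with $r_\varphi(y_0,z_0)>r$, and let $J$ be the largest integer with $\lambda^Jy_0\le z_0$. For $\lambda$ near one, $r_\varphi(y_0,\lambda^Jy_0)>r$. This ratio is a weighted average of the ratios $r_\varphi(\lambda^jy_0,\lambda^{j+1}y_0)$ for $0\le j<J$, so one of them exceeds $r$. The same argument on another interval gives one below $r$. The intermediate value theorem proves the claim.

Now take $\lambda=z/y$ and $t(\cdot)=k\varphi(s\,\cdot/y)$, with $k$ chosen to give the increase $\gamma$. The derivative estimate holds because $\varphi'$ is positive and uniformly continuous on compact subintervals of $(0,\infty)$. ∎

## Appendix III: Proof of Theorem 3

### A. The Modified Braess Network

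Use the links and paths of Section VI. Take $r_1,r_2$ from Lemma 3 with $R=r_2/r_1>2$. Let $D=1-\alpha$ and $\theta\in(2,R)$. For small $\beta,\epsilon>0$, put $\omega=(R+2)\beta$ and $\zeta=1-\theta/R$, and define

$$\begin{aligned}x^H&=(\beta,D-\beta,0,0),&\hat x^H&=x^H+\epsilon(2D+\omega)(-1,1,0,0),\\x^A&=(\beta,0,\beta,\alpha-2\beta),&\hat x^A&=x^A+\epsilon(D+\omega)(2,0,-1,-1).\end{aligned}$$

The first two rows below follow from these flows. For small $\epsilon$, Lemma 3 supplies travel times that realize the last two.

| Link $a$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f_a$ | $3\beta$ | $2\beta$ | $D-\beta$ | $D$ | $\beta$ | $\alpha-2\beta$ |
| $(\hat f_a-f_a)/\epsilon$ | $-D$ | $\omega$ | $2D+\omega$ | $D$ | $-D-\omega$ | $-D-\omega$ |
| $(t_a(\hat f_a)-t_a(f_a))/\epsilon$ | $-1$ | $\theta$ | $\theta-2$ | $1$ | $-\zeta$ | $-\zeta$ |
| Ratio | $r_2$ | $r_1$ | $r_2$ | $r_2$ | $r_2$ | $r_2$ |

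From $f$ to $\hat f$, the human costs of $p_1$ and $p_2$ both change by $\epsilon(\theta-1)$. The autonomous costs of $p_1,p_3,p_4$ all change by $-\epsilon r_2\zeta$. Adding suitable constants on links 3, 5 and 6 therefore gives, at both flows,

$$C_{p_1}^H=C_{p_2}^H,\qquad C_{p_1}^A=C_{p_3}^A=C_{p_4}^A.\tag{6}$$

Let $E_j=C_{p_j}^A-C_{p_j}^H$, which is the sum along $p_j$ of the terms $f_at_a'(f_a)$. As $\epsilon\to0$, Lemma 3 shows that these six terms tend, at either flow, to

$$\frac{3\beta}{D},\quad\frac{2\theta}{R+2},\quad\frac{(D-\beta)(\theta-2)}{2D+\omega},\quad1,\quad\frac{\beta\zeta}{D+\omega},\quad\frac{(\alpha-2\beta)\zeta}{D+\omega}.$$

Letting $\beta\to0$ and $\theta\to R$ then gives

$$(E_1,E_2,E_3,E_4)\to\Big(\frac{2R}{R+2},\ \frac R2,\ 1,\ 0\Big).$$

Since $R>2$, we can fix $\beta$ and $\theta$, and then $\epsilon$, so that $E_2>E_1>\max\{E_3,E_4\}$ at both flows. By (6), humans strictly prefer $p_1,p_2$ to $p_3,p_4$, and autonomous agents strictly prefer $p_1,p_3,p_4$ to $p_2$. Both patterns are thus equilibria. By convexity of $S$ and (6),

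$$S(\hat f)-S(f)\ge c^A(f)\cdot(\hat f-f)=\epsilon(2D+\omega)(E_2-E_1)>0.$$

### B. General Acyclic Networks

**Lemma 4.** *Every acyclic network with a $K_4$ minor has a set of links that contains exactly four $o$–$d$ paths, and in which six links have the same incidences with these paths as links 1–6 of the modified Braess network.*

*Proof.* We use induction on the number of links. Call a link *contractible* if it is the only link entering its head or the only link leaving its tail. Contracting it gives an acyclic network whose $o$–$d$ paths correspond bijectively to the original ones. If the contracted network has the required set, adding the contracted link gives such a set in the original network.

If two links are parallel, delete one and apply induction. So assume the graph is simple. Let $A$ be the second node in a topological order. Its only entering link is $oA$, which is contractible. Symmetrically, some link entering $d$ is contractible. Every other node of degree two has a single entering link. Hence any node of degree at most two meets a contractible link. Contracting that link is a reduction and preserves the $K_4$ minor, so induction applies. We may therefore assume that all degrees are at least three.

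Suppose $o$ and $A$ have at most one common neighbor. After contracting $oA$, the merged node has at least three distinct neighbors, and at most one other node has fewer than three. Proposition 1 gives a $K_4$ minor, and induction applies again.

Otherwise let $B,B'$ be common neighbors, with $B$ before $B'$ in the topological order. Choose a path $\pi'$ from $B'$ to $d$, possibly with no links. Choose a path $\pi$ from $B$ toward $d$, stopped at its first node on $\pi'$. It has at least one link. The links $oA,oB,oB',AB,AB'$, together with $\pi$ and $\pi'$, contain exactly four $o$–$d$ paths. The roles of links 1–6 are played by $oA$, $AB'$, $oB$, the first link of $\pi$, $AB$ and $oB'$, in this order. ∎

Place the two flow patterns of part A on these four paths, and give the six distinguished links the travel times of part A. Give the other links of the set the travel time $\eta\varphi$, where $\varphi\in\mathcal T$ and $\eta>0$ is small.

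Among the four paths, links 3, 5 and 6 lie only on $p_2$, $p_3$ and $p_4$, respectively. Refitting their scales and constants therefore restores (6) at both flows. The adjustments vanish as $\eta\to0$, so the strict preferences and the inequality $S(\hat f)>S(f)$ persist. Finally, give every link outside the set a constant term so large that no path through it is cheapest for either type. ∎

## Appendix IV: Proof of Theorem 4

### A. A General Construction

Start with finitely many node-disjoint *shared* links. Partition them in two ways: into *groups*, and into *chains* that come in pairs $(P_j,Q_j)$. Build an acyclic network as follows.

- **Autonomous side.** For each $j$, add a *feeder* link from $o$ to a new node. From that node, run one path to $d$ through the links of $P_j$ and another through the links of $Q_j$. Each path has new *private* links before, between and after its shared links. Add a *spare* private link $od$.
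- **Human side.** Add nodes $o',d'$ and *gate* links $oo'$ and $d'd$. For each group, add a feeder link from $o'$ to a new node. For each shared link in the group, add private links from that node to its tail and from its head to $d'$. Add a spare private link $o'd'$.

This defines one *autonomous route* per chain, one *human route* per shared link, and one spare route per type. Each private link lies on exactly one route. The routes through a common feeder form a *bundle*.

The network has other paths as well, and two observations control them. A path that is not a human route contains a private link of the autonomous side. A path that is not an autonomous route contains a gate.

Let $\alpha\in(0,1)$. Consider feasible patterns $x,\hat x$ in which each type uses only its own routes and the flow on every route changes. Suppose travel times from a scalable family $\mathcal T$ are given on the shared links. For a route $p$, let $\delta_p$ be the change in its own type's cost, summed over its shared links.

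**Lemma 5.** *Suppose each bundle has a number $\phi>0$ such that $\delta_p<\phi$ on its routes that gain flow and $\delta_p>\phi$ on those that lose flow. Up to additive constants, the remaining travel times can be chosen in $\mathcal T$ so that the following hold.*

1. *If every feeder loses flow, then $x$ and $\hat x$ are equilibria with different social costs.*
2. *If each type has one bundle and the spare links are omitted, then $x$ and $\hat x$ are equilibria.*

*Proof.* For each non-spare route $p$, we make the total cost of its shared and private links, as seen by its own type, equal to $0$ at $x$ and $\phi$ at $\hat x$. This can be done by fitting, because $\phi-\delta_p$ has the sign of the flow change on $p$. We divide the fitted function equally among the route's private links.

In case 1, choose positive numbers $\Lambda^H,\Lambda^A$ smaller than every $\phi$. Fit each feeder of type $i$ to cost $0$ at $x$ and $\Lambda^i-\phi<0$ at $\hat x$. The spare link of type $i$ gains flow, so it can be fitted to cost $0$ and $\Lambda^i$. In case 2, the feeders carry fixed flows and may have any travel times. In both cases, all routes of one type now have the same cost for that type, at each pattern.

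The gates carry flow $1-\alpha$ in both patterns. Give them the travel time $k(\varphi(y)-\varphi(1-\alpha))$, where $\varphi\in\mathcal T$. At this flow their human cost is zero, while their autonomous cost grows without bound in $k$.

Add a constant $M$ to every autonomous route, divided equally among its private links. By the first observation, a large $M$ makes the human routes cheapest for humans, whatever the value of $k$. By the second, a large $k$ then makes the autonomous routes cheapest for autonomous agents. Both patterns are equilibria.

In case 1,

$$S(\hat f)-S(f)=(1-\alpha)\Lambda^H+\sum_a\big[\hat f_a^At_a(\hat f_a)-f_a^At_a(f_a)\big].$$

The sum does not depend on $\Lambda^H$, $M$ or $k$. Hence the social costs differ for all but at most one choice of $\Lambda^H$. ∎

### B. The Network $\mathcal G_\ell$

The design is modeled on von Neumann's expanding economy [15], with groups as goods and pairs of chains as activities. We use groups $0,\dots,\ell$ and the following pairs:

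- $P_0$ has one link from group $\ell$. $Q_0$ has one link from group $\ell$ and one from group $0$.
- For $1\le j\le\ell$, $P_j$ has two links from group $j-1$, and $Q_j$ has one link from group $j$.

Each group has three links. The network has $16(\ell+1)+4$ links and $8(\ell+1)+4$ nodes, so its cycle rank is $8\ell+9$.

Let $x$ spread each type evenly over its routes. Put $z_j=6\cdot3^{\ell-j}$. For small $\epsilon>0$, obtain $\hat x$ by the following changes, with the spare routes restoring the demands.

| | Autonomous route | Human route through each link of the chain |
|---|---|---|
| $P_j$ | $-\epsilon(z_j+1)$ | $+\epsilon(z_j+2)$ |
| $Q_j$ | $+\epsilon z_j$ | $-\epsilon(z_j-1)$ |

Every shared link gains aggregated flow $\epsilon$, and every autonomous feeder loses $\epsilon$. The flow on the feeder of group $i<\ell$ changes by

$$\epsilon\big[1-z_i+2(z_{i+1}+2)\big]=\epsilon(5-z_{i+1})<0.$$

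The flow on the feeder of group $\ell$ changes by $\epsilon(4-z_\ell)<0$.

Take $r_1,r_2$ from Lemma 3 with $r_2/r_1>1+2^{-\ell}$, and choose $\theta>1$ with $\theta(1+2^{-\ell})<r_2/r_1$. For small $\epsilon$, Lemma 3 lets us assign travel times to the shared links of group $i$ as follows. A link in a $P$-chain has travel time increase $2^i$ and ratio $r_2$. A link in a $Q$-chain has increase $\theta2^i$ and ratio $r_1$.

In every bundle, the routes that gain flow then have smaller $\delta_p$ than those that lose flow:

| Bundle | Gaining routes | Losing routes |
|---|---|---|
| Human, group $i$ | $2^i$ | $\theta2^i$ |
| Autonomous, $j\ge1$ | $r_1\theta2^j$ | $r_22^j$ |
| Autonomous, $j=0$ | $r_1\theta(2^\ell+1)$ | $r_22^\ell$ |

All entries are positive, so Lemma 5, case 1, applies. ∎

## Appendix V: Proof of Proposition 2

Choose positive integers $N_P,N_Q$ with $1<N_Q/N_P<\kappa$. Choose $\alpha$ and $\theta$ with

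$$N_P\alpha<1-\alpha<N_Q\alpha,\qquad1<\theta<\kappa N_P/N_Q.$$

Use the construction of Appendix IV with one group, no spare links, and one pair of chains $P,Q$ having $N_P$ and $N_Q$ links.

In $x$, autonomous agents follow $P$ and humans spread evenly over the links of $Q$. In $\hat x$, the two chains exchange roles. The aggregated flow rises from $\alpha$ to $(1-\alpha)/N_P$ on each link of $P$, and from $(1-\alpha)/N_Q$ to $\alpha$ on each link of $Q$.

Give the links of $P$ exponent $n_2$ and travel time increase $1$. Give the links of $Q$ exponent $n_1$ and increase $\theta$. Since $1<\theta$ and $N_Q\theta(n_1+1)<N_P(n_2+1)$, Lemma 5, case 2, makes both patterns equilibria using BPR functions with these two exponents.

Gates and feeders carry the same flow in both patterns, and every private link is empty in one of them. Only shared links therefore contribute to the sum on the right of (2), which equals $N_P\alpha+\theta(1-\alpha)$. The shared links contribute at least $(N_Q-N_P)\alpha$ to the left side. Any valid constant in (2) is thus at least

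$$\frac{(N_Q-N_P)\alpha}{N_P\alpha+\theta(1-\alpha)}.$$

As $\theta\to1$ and $\alpha\to1/(N_P+1)$, this tends to $(N_Q/N_P-1)/2$. Letting $N_Q/N_P\to\kappa$ completes the proof. ∎
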